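# Simpson's Paradox for Restricted $f$-GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chaudhuri showed that a restricted $f$-GAN minimizes an infimal convolution of an $f$-divergence and a moment distance. In this sense the linear KL-GAN combines maximum likelihood with the method of moments. Both classical methods respect pooling: a model preferred on every part of the data is also preferred on the whole.

We show that, under mild conditions, they are the only restricted $f$-GANs with this property, even if the discriminator class is a non-convex family of neural networks. Fix any finitely supported true distribution. Unless the GAN coincides with one of the two methods on its support, the distribution splits into at most three parts, on each of which the GAN strictly prefers the same wrong generator to the truth.

The effect can be large. When a Gaussian variance is fitted in $d$ dimensions, maximum likelihood and the method of moments agree, while the linear KL-GAN can return $0.48\sqrt d$ times their answer. No factor above $(1+\sqrt d)/2$ is possible.

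## 1 Introduction

A generative adversarial network (GAN) [Goo+14] selects the generator that a class of discriminators finds hardest to tell apart from the data. When no generator fits exactly, the choice of objective determines what is learned. Liu and Chaudhuri [LC18] described this choice for $f$-GANs with convex discriminator classes. For the linear KL-GAN, the data are first replaced by an intermediate distribution, at a price measured in moments. The generator is then fitted to that distribution by maximum likelihood.

One might hope to sharpen this description in two ways. First, the intermediate distribution might be removable, so that the GAN minimizes an expected loss, such as a weighted sum of log loss and squared moment error. Second, the solution might lie between the two classical solutions, or at least be near them when they agree.

In this paper we rule out both improvements. Our main result classifies the restricted $f$-GANs that avoid a form of Simpson's paradox. They are exactly maximum likelihood on a partition and the method of moments. The result holds separately at each true distribution, and it uses only the way the GAN ranks generators. It also covers the original logistic GAN, which never avoids the paradox.

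We then measure how far the linear KL-GAN can be from its two ingredients in a one-parameter Gaussian model. We give an upper bound valid for all data. It is attained asymptotically under small mismatch, and to within 3% under large mismatch.

## 2 Preliminaries

An inference method is specified by an objective $D$. Given data $S$ and a generator class $\mathcal Q$, it returns a minimizer of $D(S\|Q)$ over $Q\in\mathcal Q$. All distributions live on a measurable space $\Omega$.

### 2.1 Background: Maximum Likelihood and Method of Moments

Maximum likelihood (MLE) minimizes the KL-divergence. If observations are recorded through a finite partition $\mathcal C$ of $\Omega$, its objective is
$$\mathrm{KL}_{\mathcal C}(S\|Q)=\sum_{C\in\mathcal C}S(C)\log\frac{S(C)}{Q(C)}.$$
The generalized method of moments (GMM) with features $\varphi$ minimizes $\|\mathbb E_S\varphi-\mathbb E_Q\varphi\|_2$.

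Each method minimizes an expected loss $\mathbb E_{\omega\sim S}\,\ell(\omega,Q)$. For MLE this is the log loss, and for GMM it is $\|\varphi(\omega)-\mathbb E_Q\varphi\|_2^2$.

### 2.2 Restricted $f$-GANs

Let $f$ be convex and lower semi-continuous, finite on $(0,\infty)$ and infinite on $(-\infty,0)$, with $f(1)=0$. Let $f^*$ be its conjugate. For a class $H$ of bounded measurable functions, the restricted $f$-GAN [NCT16, LC18] has objective
$$D_{f,H}(S\|Q)=\sup_{h\in H}\ \mathbb E_S[h]-\mathbb E_Q[f^*(h)].$$
It is *linear* if $H=\{a^\top\varphi+b: a\in A,\ b\in\mathbb R\}$ for a convex set $A$. For $f(x)=x\log x$ and $A$ the Euclidean ball of radius $R$, [LC18] prove that
$$D_{f,H}(S\|Q)=\inf_{S'}\ R\,\|\mathbb E_S\varphi-\mathbb E_{S'}\varphi\|_2+\mathrm{KL}(S'\|Q),\tag{1}$$
with KL extended to finitely additive $S'$.

The *original GAN* passes $h$ through the sigmoid function $\mathrm{sig}$. We normalize its objective as
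$$2\sup_{h\in H}\big(\mathbb E_S\log \mathrm{sig}(h)+\mathbb E_Q\log(1-\mathrm{sig}(h))+\log4\big).$$

### 2.3 Reversals

Let $\mathcal N(P)$ be the set of distributions whose density with respect to $P$ is bounded away from $0$ and $\infty$.

**Definition 1 (reversal).** An objective $D$ has a *reversal at $P$* if there are $Q,P_1,\dots,P_k\in\mathcal N(P)$ and weights $w_i>0$ such that $P=\sum_i w_iP_i$ and
$$D(P_i\|Q)<D(P_i\|P)\ \text{ for every } i,\qquad\text{but}\qquad D(P\|Q)>D(P\|P)=0.$$

Thus the class $\{P,Q\}$ contains the truth and the pooled data identify it, yet every part of the data rejects it. All the distributions have the same support, so infinite losses play no role.

## 3 Main Result

### 3.1 Additional Notations

**Definition 2 (balanced).** A class $H$ is *balanced* if $th+b\in H$ whenever $h\in H$, $|t|\le1$ and $b\in\mathbb R$.

A neural network class is balanced if its last layer is linear, with a free bias and with weights in a symmetric convex set. The hidden layers may be arbitrary.

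The *rank* of $H$ under $P$ is the dimension of its span in $L^\infty(P)$ modulo constants. It is finite for every $H$ if $P$ has finite support, and for every $P$ if the GAN is linear.

We call $f$ *smooth* if it is real-analytic on $(0,\infty)$ and $f''(1)>0$. The KL, reverse KL, Jensen–Shannon, Hellinger and $\chi^2$ divergences are smooth. We call $f$ *kinked* if the interval $\partial f(1)$ has length $|\partial f(1)|>0$, as it does for total variation.

Write $\operatorname{osc}h=\operatorname{ess\,sup}h-\operatorname{ess\,inf}h$. If $H$ is balanced and all its members satisfy $\operatorname{osc}h\le|\partial f(1)|$, then $D_{f,H}$ is the integral probability metric (IPM) $\sup_{h\in H}\mathbb E_Sh-\mathbb E_Qh$. So the kinked case includes Wasserstein and neural network distances.

### 3.2 General Result

**Theorem 3.** *Let $H$ be balanced, with rank $3\le n<\infty$ under $P$. Assume one of the following.*

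- *(S) $f$ is smooth.*
- *(K) $f$ is kinked, $P$ has finite support, and either $H$ is convex or $\operatorname{osc}h\le|\partial f(1)|$ for all $h\in H$.*

*Then exactly one of the following holds.*

1. *There are $c>0$ and a partition $\mathcal C$ with $n+1$ cells such that $D_{f,H}(S\|Q)=c^{-1}\mathrm{KL}_{\mathcal C}(S\|Q)$ for all $S,Q\in\mathcal N(P)$.*
2. *There is a bounded $\varphi:\Omega\to\mathbb R^n$ such that $D_{f,H}(S\|Q)=\|\mathbb E_S\varphi-\mathbb E_Q\varphi\|_2$ for all $S,Q\in\mathcal N(P)$.*
3. *$D_{f,H}$ has a reversal at $P$ with at most three parts.*

*Alternative 1 requires $f(x)=c^{-1}x\log x$ up to an affine term. Alternative 2 requires (K). The original GAN satisfies alternative 3 for every such $H$ and $P$.*

The minimizer of an expected loss cannot have a reversal, since one can average the inequalities for the parts. This gives the following limit on any simplification of (1).

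**Corollary 4.** *In the setting of Theorem 3, suppose a loss $\ell(\omega,Q)$, $P$-integrable in $\omega$, has the same minimizers as the GAN for all data and all two-element generator classes in $\mathcal N(P)$. Then the GAN is MLE on a partition, or it is GMM.*

**Remark 5.** The theorem is sharp in three respects, proved in Appendix D.

- Three parts can be necessary: no IPM has a reversal with two parts.
- Rank three is necessary: no IPM of rank two has a reversal.
- The symmetry $H=-H$ cannot be dropped, even for convex $H$.

### 3.3 Implication for Linear $f$-GANs

For linear $f$-GANs, the true distribution need not be discrete.

**Corollary 6.** *Let $f$ be smooth and $n\ge3$. Let $A\subseteq\mathbb R^n$ be symmetric and convex with nonempty interior, and let $1,\varphi_1,\dots,\varphi_n$ be bounded and linearly independent under $P$. Suppose that $A$ is bounded, or that the law of $\varphi$ is not supported on $n+1$ points. Then the linear $f$-GAN has a reversal at $P$ with two parts.*

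These reversals are constructed locally, and $Q$ may be close to $P$. We next show that it can also be very far away.

Take the generators $Q_v=N(0,vI_d)$, $v>0$, and the linear KL-GAN of radius $R>0$ with features $\varphi(X)=XX^\top$. For data with second moment matrix $M\neq0$, both MLE and GMM return
$$v_0=\operatorname{tr}M/d.$$
Let $v_R$ be any variance selected by the GAN. We measure the mismatch by
$$\kappa=\frac{\|M-v_0I\|_F}{v_0\sqrt d}\le\sqrt{d-1}.$$

**Theorem 7.** *(a) For all data and all $R$, an optimal $v_R$ exists, and*
$$1\le \frac{v_R}{v_0}\le\frac{1+\sqrt{1+\kappa^2}}2\le\frac{1+\sqrt d}{2}.$$

*Now let the data be $m$ independent samples from $N(0,I_d)$, and let $d\to\infty$. All limits below are in probability.*

*(b) Suppose $m/d\to0$ and $R=\rho m/(2\sqrt d)$ with $\rho>0$ fixed. Let $\rho_c=\big(\frac{1+\sqrt5}2\big)^{5/2}$. Then*
$$\frac{v_R}{\sqrt{d/m}}\longrightarrow\begin{cases}0,&\rho<\rho_c,\\ k/(1+k^2),&\rho>\rho_c,\end{cases}$$
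*where $k$ is the larger positive root of $(1+k^2)^{3/2}=\rho k$. As $\rho\downarrow\rho_c$, this limit tends to $\sqrt{\sqrt5-2}\approx0.486$.*

*(c) Suppose $m/d\to\infty$ and $R=\rho d/(2\sqrt m)$, where $\rho>0$ may vary with $d$ and $\limsup\rho<1$. Then*
$$v_R-v_0=(1+o(1))\,\rho(1-\rho)\,d/m.$$

In both regimes $\kappa^2\sim d/m$. Hence (b) comes within 3% of the upper bound in (a), and (c) with $\rho=1/2$ attains it to first order. Table 1 compares the three methods.

| | MLE and GMM | Linear KL-GAN at its worst radius |
|---|---|---|
| $m\ll d$ | $\sqrt{2/(md)}$ | between $0.48\sqrt{d/m}$ and $0.5\sqrt{d/m}$ |
| $m\gg d$ | $\sqrt{2/(md)}$ | $d/(4m)$ |

*Table 1: Asymptotic size of the error in estimating the variance $v=1$.*

The loss of accuracy does not require a tuned radius. For any fixed $R$ and $d\ll m\ll d^2$, part (c) gives a bias asymptotic to $2R/\sqrt m$. This is $R\sqrt{2d}$ times the standard error of the classical methods.

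The proof of (b) uses only the spectrum of $M$, so it also gives a large Simpson's paradox. Split $N(0,I_d)$ according to the direction $u=X/\|X\|_2$. Each part has $M=d\,uu^\top$, so MLE and GMM return $1$ on every part. For large $d$ and a suitable $R$, the GAN returns more than $0.48\sqrt d$ on every part, and exactly $1$ on their mixture.

## 4 Related Work

Restricted discriminators were connected to moment matching by [LBC17]. Duality formulas such as (1) appear in [LC18, FT18], and were developed further in [Bir+22, HDN26]. These works describe the objective, whereas we classify the objectives whose solutions respect pooling.

The closest earlier results characterize KL among *unrestricted* $f$-divergences. It is the only one that is also a Bregman divergence [Ama09, Jia+14], and [BLG26] characterizes it by a projection property. Bregman divergences are in turn characterized by the optimality of the mean [BGW05]. In the different setting of linear inverse problems, [Csi91] singles out least squares and relative entropy axiomatically. Theorem 3 treats restricted and non-convex discriminator classes, and assumes only a condition on rankings at one distribution. It does need four points, whereas [Jia+14] covers binary alphabets.

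Consistency under pooling is the combination axiom of [GS03]. Having no reversal is a special case of that axiom. Examples in which a particular distance favors a wrong model *on average* over samples are given in [TGG13, Bel+17]. The former also notes that normalizing moment errors by the model's covariance rewards an inflated covariance. This is the qualitative mechanism behind Theorem 7. Bias that grows with the number of moments is also familiar in econometrics [NS04].

Finally, Lemma 11 rests on Kakutani's characterization of Euclidean spaces. Related characterizations, and the exceptional role of dimension two, are known in location theory [WH73, DM86, BFS02]. We do not claim the underlying facts about normed spaces as new.

## 5 Conclusion

Within the class we studied, maximum likelihood and the method of moments are the only restricted $f$-GANs that respect pooling. The combination in (1) therefore cannot be rewritten as an expected loss. Its solution can also differ from the common solution of its two ingredients by a factor of order $\sqrt d$.

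Our classification does not cover discriminator classes of infinite rank, or the soft regularizers that [LC18] also allow. We leave these cases open.

## Appendix A: Preliminaries for the Proofs

**Theorem 8 ([Kak39]).** *Let $X$ be a real normed space of finite dimension at least three. If every two-dimensional subspace of $X$ is the range of a linear projection of norm one, then the norm comes from an inner product.*

We identify functions that agree $P$-almost everywhere, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Let $V=\operatorname{span}H$, let $V_0$ be its mean-zero subspace, and let $H_0=H\cap V_0$. Let $\Pi$ be the orthogonal projection onto $V_0$. Since $V$ is finite-dimensional, convergence in $V$ is uniform. For bounded mean-zero $x$, write $P_x=(1+x)P$.

Because $H$ is closed under shifts, adding a multiple of $x-1$ to $f(x)$ does not change $D_{f,H}$. We may therefore assume $0\in\partial f(1)$. Each objective then has the form $D(S\|Q)=\sup_{h\in H}L(S,Q,h)$, where
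$$L(S,Q,h)=\mathbb E_S\alpha(h)-\mathbb E_Q\beta(h),\qquad \alpha(s)=s-k_1(s),\quad\beta(s)=s+k_2(s).$$
For an $f$-GAN, $k_1=0$ and $k_2(s)=f^*(s)-s$. For the original GAN, $k_1(s)=k_2(s)=2\log\cosh(s/2)$. In both cases the $k_i$ are nonnegative, convex and lower semi-continuous, and vanish at $0$. Also, $\beta$ is non-decreasing. In particular, $D\ge0$ and $D(P\|P)=0$.

Let $Z=\{s:k_2(s)=0\}$. Under (K), $Z=\partial f(1)$. By the *smooth case* we mean (S) or the original GAN. There $Z=\{0\}$, the $k_i$ are analytic near $0$, and $k_2''(0)>0$. In the smooth case we set $c=k_1''(0)+k_2''(0)$.

**Fact 9.** *Replacing $H$ by its closure in $V$ does not change $D$. If $H$ is closed and the densities of $S,Q$ lie in $[\eta,1/\eta]$, then optimal discriminators exist, and they are bounded uniformly over such $S,Q$. Moreover, $L$ is upper semi-continuous under uniform convergence of these densities and of $h$.*

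*Proof.* If $h_j\to h$ with $h_j\in H$, put $h_j'=h_j-\|h_j-h\|_\infty\in H$. Then $h'_j\le h$ and $h_j'\to h$. Since $\alpha$ is continuous and $\beta$ is non-decreasing, $\liminf L(S,Q,h_j')\ge L(S,Q,h)$. This proves the first claim. Upper semi-continuity follows from Fatou's lemma.

For the rest, it suffices to show $L\le C-\delta\,\mathbb E_P|h|$ with constants $C,\delta>0$ independent of $S,Q$. For an $f$-GAN, apply $f^*(h)\ge\xi h-f(\xi)$ with
$$\xi=\frac{dS}{dQ}+\frac{\eta^2}2\operatorname{sign}h\in[\eta^2/2,\,2/\eta^2].$$
For the original GAN, use $k_i(s)\ge|s|-\log4$. ∎

From now on $H$ is closed.

## Appendix B: Proof of Theorem 3

Alternatives 1 and 2 minimize expected losses, so each excludes alternative 3. They exclude each other because the first objective is unbounded and the second is bounded.

We assume that there is no reversal at $P$ with at most three parts. We will derive alternative 2 under (K), alternative 1 under (S), and a contradiction for the original GAN.

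### B.1 The local norm

Define
$$K=\begin{cases}\{u\in H_0:\operatorname{osc}u\le|Z|\},&\text{under (K)},\\ \text{the closure of }\{u/\|u\|:0\ne u\in H_0\},&\text{in the smooth case},\end{cases}$$
and let $N(z)=\max_{u\in K}\langle z,u\rangle$. The set $K$ is compact and symmetric, and it spans $V_0$. Hence $N$ is a norm on $V_0$, and $N(z)=N(\Pi z)$.

**Lemma 10.** *Let $x,y$ be bounded with mean zero. As $t\downarrow0$,*
$$D(P_{tx}\|P_{ty})=\begin{cases}tN(x-y)+o(t),&\text{under (K)},\\ t^2N(x-y)^2/(2c)+o(t^2),&\text{in the smooth case}.\end{cases}$$

*Proof.* Put $z=x-y$. Then
$$L(P_{tx},P_{ty},h)=t\langle z,h\rangle-\mathbb E_P\big[(1+tx)k_1(h)+(1+ty)k_2(h)\big].\tag{2}$$
Let $h_t$ be optimal. By Fact 9, $h_t$ is bounded and each limit point $h$ satisfies $L(P,P,h)\ge0$. So $h$ takes values in $Z$.

Under (K), this gives $\limsup D/t\le\limsup\langle z,h_t\rangle\le N(z)$. Conversely, any $u\in K$ has a shift with values in $Z$, at which (2) equals $t\langle z,u\rangle$.

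In the smooth case $h_t\to0$ uniformly. Therefore
$$D\le tN(z)\|h_t\|-(c/2+o(1))\|h_t\|^2\le(1+o(1))\,t^2N(z)^2/(2c).$$
Conversely, let $u$ be a unit vector proportional to a nonzero element of $H_0$. For small $t$, the function $h=t\langle z,u\rangle u/c$ lies in $H$. At this function, (2) equals $t^2\langle z,u\rangle^2/(2c)+o(t^2)$. Take the supremum over $u$. ∎

**Lemma 11.** *The set $E=\operatorname{conv}K$ is an ellipsoid in $V_0$, and $\partial E\subseteq K$.*

*Proof.* First, there are no $x_1,x_2,x_3,y\in V_0$ and positive weights $w_i$ summing to one such that
$$\textstyle\sum_iw_ix_i=0\qquad\text{and}\qquad N(x_i-y)<N(x_i)\ \text{ for all } i.\tag{3}$$
Otherwise $N(y)>0$, and by Lemma 10 the distributions $P_i=P_{tx_i}$ and $Q=P_{ty}$ form a reversal for small $t$.

Call $x\in V_0$ *regular* if $N$ is differentiable at $x$, and denote the derivative by $J_x$. Then $J_xx=N(x)$, $|J_xy|\le N(y)$ and $J_{-x}=-J_x$. The non-regular points form a cone of measure zero. So for almost every plane $T$ through the origin, the regular points are dense in $T$. For such a plane,
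$$N(z)=\sup\{J_xz: x\in T\text{ regular}\}\qquad(z\in T).\tag{4}$$
By (4), there are regular $x_1,x_2\in T$ such that $J_{x_1},J_{x_2}$ are linearly independent on $T$. These two points form a basis of $T$. Put $Y=\ker J_{x_1}\cap\ker J_{x_2}$, so that $V_0=T\oplus Y$.

We claim that $J_{x_3}$ vanishes on $Y$ for every regular $x_3\in T$. This is clear if $x_3$ is parallel to $x_1$ or $x_2$. Otherwise, after changing the signs of $x_1,x_2$ if necessary, we have $\sum w_ix_i=0$ with all $w_i>0$. If the claim failed, the three functionals $J_{x_i}$ would be independent, so some $y$ would satisfy $J_{x_i}y>0$ for all $i$. A small multiple of $y$ would then satisfy (3).

By the claim and (4), $N(z)\le N(z+y)$ for $z\in T$ and $y\in Y$. So the projection onto $T$ along $Y$ has norm one. Taking limits gives such a projection onto every plane. By Theorem 8, $N$ is Euclidean, and its dual ball $E$ is an ellipsoid. Every point of $\partial E$ is extreme in $\operatorname{conv}K$, and therefore lies in $K$. ∎

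### B.2 The kinked case

Here $K$ is closed under multiplication by scalars in $[0,1]$, so Lemma 11 gives $K=E$. We claim that $H_0=E$. This is immediate if every member of $H$ has oscillation at most $|Z|$.

Suppose instead that $H$ is convex. Since $P$ has finite support, $\{u\in V_0:\operatorname{osc}u\le|Z|\}$ is a polytope containing $E$. Each facet touches $E$ in at most one point. Hence all but finitely many $u\in\partial E$ satisfy $\operatorname{osc}u<|Z|$.

If $H_0\neq E$, then by convexity $H_0\setminus E$ has nonempty interior. It therefore contains $su$ for some such $u$ and some $s>1$. Decreasing $s$ toward $1$ gives a point of $K\setminus E$, a contradiction. This proves the claim.

Every $h\in H$ now has a shift with values in $Z$. Writing $E=\{a^\top\varphi:\|a\|_2\le1\}$, we obtain
$$D(S\|Q)=\max_{u\in E}\,(\mathbb E_Su-\mathbb E_Qu)=\|\mathbb E_S\varphi-\mathbb E_Q\varphi\|_2.$$
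This is alternative 2.

### B.3 The smooth case

Here $K$ lies in the unit sphere of $V_0$. By Lemma 11,
$$K\text{ is the whole unit sphere of }V_0,\qquad\text{and so}\qquad N(z)=\|\Pi z\|.\tag{5}$$
The rest of the proof uses only (5) and the absence of reversals with two parts.

**Lemma 12.** *Let $P_x\in\mathcal N(P)$ with $\Pi x\ne0$. Suppose $h$ is the unique optimal discriminator for $(P_x,P)$, and $\beta$ is finite on a neighborhood of its essential range. Then $\beta(h)\in\operatorname{span}\{1,\Pi x\}$.*

*Proof.* Otherwise $1,\Pi x,\beta(h)$ are linearly independent bounded functions. Choose $w$ in their span with
$$\langle w,1\rangle=0,\qquad\langle w,\Pi x\rangle<0,\qquad\langle w,\beta(h)\rangle>0.$$
After scaling $w$ down, we have $N(x+w)<N(x)$ and $N(w)>0$. For small $t>0$, Lemma 10 gives
$$D(P_{-tx}\|P_{tw})<D(P_{-tx}\|P)\qquad\text{and}\qquad D(P\|P_{tw})>0.$$

Let $h_t$ be optimal for $(P_x,P_{tw})$. Its value is at least $L(P_x,P_{tw},h)$, which tends to $D(P_x\|P)$. By Fact 9 and uniqueness, $h_t\to h$. Hence $\beta(h_t)\to\beta(h)$ uniformly, and for small $t$,
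$$D(P_x\|P_{tw})=L(P_x,P,h_t)-t\langle w,\beta(h_t)\rangle<D(P_x\|P).$$
Since $P=\frac t{1+t}P_x+\frac1{1+t}P_{-tx}$, this is a reversal. ∎

**Lemma 13.** *The space $V$ consists of all functions that are constant on the cells of a partition $\mathcal C$. The objective is not that of the original GAN, and $f(x)=(x\log x-x+1)/c$.*

*Proof.* Near $0$, put $r(s)=\beta'(s)/\alpha'(s)=1+cs+O(s^2)$. Fix $0\ne u\in H_0$. For small $t>0$, the implicit function theorem gives $b_t=O(t^2)$ with $\mathbb E_P\,r(tu+b_t)=1$. Set
$$h_t=tu+b_t\in H,\qquad x_t=r(h_t)-1=ctu+O(t^2).$$
At each $\omega$, the concave function $s\mapsto(1+x_t(\omega))\alpha(s)-\beta(s)$ has zero derivative and negative second derivative at $h_t(\omega)$. So $h_t$ is the unique optimal discriminator for $(P_{x_t},P)$. By Lemma 12,
$$\beta(h_t)\in\operatorname{span}\{1,\Pi x_t\}\subseteq V.\tag{6}$$

It follows that $k_2(h_t)=\beta(h_t)-h_t\in V$. Dividing by $t^2$ and letting $t\to0$ gives $u^2\in V$. By (5), this extends to all $u\in V_0$. By polarization, $V$ is an algebra. A finite-dimensional subalgebra of $L^\infty(P)$ containing $1$ is the space of functions of a finite partition. Here the partition has $n+1\ge4$ cells of positive mass. In particular $x_t\in V_0$, so $\Pi x_t=x_t$.

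Define an analytic function $\psi$ near $0$ by $\beta(s)=\psi(r(s)-1)$. Then $\psi(0)=0$ and $\psi'(0)=1/c$. Suppose $\psi$ is not linear, and let $j\ge2$ be the order of its first nonlinear Taylor term. By (6), the functions
$$1,\qquad x_t/t,\qquad(\psi(x_t)-x_t/c)/t^j$$
are linearly dependent. Letting $t\to0$ shows that $1,u,u^j$ are dependent. By (5), this holds for every $u\in V_0$. Choose $u$ with values $0,1,2$ on three cells, using a fourth cell to make its mean zero. Dependence then forces $2^j=2$, a contradiction.

Thus $c\beta=r-1$ near $0$. This is false for the original GAN, where $c=1$, $r(s)=e^s$ and $\beta''(0)=1/2$. For an $f$-GAN, $r=\beta'$, so $\beta(s)=(e^{cs}-1)/c$ near $0$. Conjugating gives the formula for $f$ near $1$, and analyticity extends it to $(0,\infty)$. ∎

It remains to show that the discriminator is unrestricted on this partition.

**Lemma 14.** $H=V$.

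*Proof.* Replacing $(f,H)$ by $(cf,cH)$ multiplies $D$ by $c$, so we may take $\beta(s)=e^s-1$. Let $z\in V\setminus H$, let $h$ be a nearest point of $H$ to $z$, and put $\nu=z-h\ne0$. Then
$$\langle\nu,\delta\rangle\le\min\{\|\delta\|^2/2,\ \|\nu\|\|\delta\|\}\qquad\text{whenever }h+\delta\in H.\tag{7}$$
Taking $\delta$ constant shows that $\nu$ has mean zero. We claim that $h$ takes at most two values.

We may assume that $h$ is not constant. Shift $z$ and $h$ together so that $\mathbb E_Pe^h=1$. For small $\varepsilon>0$, the function $x=e^h-1+\varepsilon\nu$ is a nonzero element of $V_0$, and $P_x\in\mathcal N(P)$. Moreover,
$$L(P_x,P,h+\delta)-L(P_x,P,h)=\varepsilon\langle\nu,\delta\rangle-\mathbb E_P\big[e^h(e^\delta-1-\delta)\big].$$
On the finite-dimensional space $V$, the last expectation is at least a positive constant times $\min\{\|\delta\|^2,\|\delta\|\}$. By (7), $h$ is the unique optimal discriminator once $\varepsilon$ is small.

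By Lemma 12, the nonzero mean-zero function $e^h-1$ is a multiple of $x$. Hence $\nu$ is a nonzero multiple of $e^h-1$.

Since $H=-H$, the point $-h$ is nearest to $-z$. The same argument shows that $\nu$ is a nonzero multiple of $e^{-h}/\mathbb E_Pe^{-h}-1$. So for some constant $\lambda$,
$$e^h-1=\lambda\big(e^{-h}/\mathbb E_Pe^{-h}-1\big).$$
This is a quadratic equation for $e^h$, which proves the claim.

Let $B\subset V$ be the set of functions with at most two values. It is a finite union of two-dimensional subspaces. Each point of $\partial H$ is a limit of points outside $H$, and hence of their nearest points in $H$. Therefore $\partial H\subseteq B$.

Since $\dim V\ge4$, the set $V\setminus B$ is connected and dense. It meets $H$ by (5), and it misses $\partial H$. So it lies in $H$. As $H$ is closed, $H=V$. ∎

Maximizing over each cell separately now gives $D=c^{-1}\mathrm{KL}_{\mathcal C}$. This is alternative 1, and Theorem 3 is proved.

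*Proof of Corollary 6.* Here $H_0$ is a neighborhood of $0$ in $V_0$, so (5) holds without Lemma 11. If there were no reversal with two parts, Lemma 13 would force $\varphi$ to take only $n+1$ values, and Lemma 14 would force $A$ to be unbounded. ∎

## Appendix C: Proof of Theorem 7

The features are unbounded, so we verify the analogue of (1) directly. For symmetric $A$, put
$$\Lambda(A)=\log\mathbb E_{Q_v}e^{X^\top AX}=-\tfrac12\log\det(I-2vA),$$
with value $\infty$ unless $2vA\prec I$. After optimizing the bias, the GAN objective is $\sup_{\|A\|_F\le R}\operatorname{tr}(AM)-\Lambda(A)$.

Let $g(a)=a-1-\log a$. Then $\Lambda^*(W)=\frac12\operatorname{tr}g(W/v)$ for $W\succ0$, and $\Lambda^*(W)=\infty$ otherwise. The conjugate of a sum of proper convex functions whose domains share an interior point is the infimal convolution of their conjugates, and the infimum is attained [Roc70, Theorem 16.4]. So the GAN solves
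$$\min_{v>0,\ W\succ0}\ R\|M-W\|_F+\tfrac12\operatorname{tr}g(W/v).\tag{8}$$

For (b) and (c) we use the following bound [DS01, Theorem II.13]. If $p\ge q$, then with probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$.

**Proof of (a).** For fixed $W$, the best $v$ is $\operatorname{tr}W/d$. With this choice, (8) diverges as $W$ tends to infinity or to a nonzero singular matrix. As $W\to0$, its lower limit is at least $R\|M\|_F$, which exceeds its value at $W=v_0I$. So a minimizer $(v,W)$ exists.

Scaling $v$ and $W$ together leaves the second term of (8) unchanged. Hence $\operatorname{tr}(W(M-W))=0$, that is, $\|W-M/2\|_F=\|M\|_F/2$. By Cauchy–Schwarz,
$$dv=\operatorname{tr}W\le\tfrac12\operatorname{tr}M+\tfrac12\sqrt d\,\|M\|_F=\tfrac12dv_0\big(1+\sqrt{1+\kappa^2}\big).$$

If $W=M$, then $v=v_0$. Otherwise, stationarity in $W$ gives
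$$M-W=\tau(I-vW^{-1}),\qquad\|I-vW^{-1}\|_F=2Rv,\tag{9}$$
for some $\tau>0$. So $M$ and $W/v$ are simultaneously diagonalizable. Call their eigenvalues $\lambda_j$ and $a_j$, and write $\operatorname{avg}$ for the average over $j$. Since $\operatorname{avg}a_j=1$, equation (9) yields
$$\lambda_j-v=(a_j-1)\Big(v+\frac\tau{a_j}\Big),\qquad v-v_0=\tau\operatorname{avg}\frac{(a_j-1)^2}{a_j}\ge0.\tag{10}$$
This proves (a).

**Proof of (b).** Let $\gamma=\sqrt{d/m}\to\infty$. The matrix $M$ has $m$ eigenvalues equal to $(1+o(1))\gamma^2$, uniformly, and the others vanish. The rest of the argument is deterministic. Since $M$ is singular, $W\ne M$ and (9) applies. Multiplying (8) by $2\gamma/d$ gives
$$F=\frac\rho\gamma\sqrt{\operatorname{avg}(\lambda_j-va_j)^2}+\gamma\operatorname{avg}g(a_j).$$

Write $v=y\gamma$. Let $k\gamma$ be the mean of $a_j$ over the $m$ indices with $\lambda_j\neq0$. The mean over the other indices is then $\bar a=(1-k/\gamma)/(1-\gamma^{-2})$.

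At a minimizer, $y$ is bounded by (a). Comparison with $v=1$, $W=I$ gives $F\le\rho+o(1)$. By Jensen's inequality, $F\ge\gamma^{-1}g(k\gamma)\ge k/2-1/\gamma$, so $k$ is bounded as well. Applying Jensen's inequality on each of the two blocks now gives
$$F\ge\Phi(y,k)-o(1),\qquad\Phi(y,k)=\rho\sqrt{(1-yk)^2+y^2}+k.$$
Conversely, fix $y,k>0$ and take $a_j$ constant on each block. Since $g(\bar a)=O(\gamma^{-2})$, we get $F\to\Phi(y,k)$. Hence every limit point of the optimal $(y,k)$ minimizes $\Phi$ on $[0,\infty)^2$.

For fixed $k$, the unique best $y$ is $k/(1+k^2)$, with value
$$\chi(k)=\rho(1+k^2)^{-1/2}+k.$$
For $k>0$, put $s=(1+k^2)^{-1/2}$. Then $\chi(0)-\chi(k)$ has the sign of
$$\rho-\frac1s\sqrt{\frac{1+s}{1-s}}.$$
The subtracted term is smallest when $s^2+s=1$, where it equals $\rho_c$. So if $\rho<\rho_c$, the unique minimizer is $k=y=0$.

If $\rho>\rho_c$, the minimizer is positive. Now $\chi'(k)=1-\rho k(1+k^2)^{-3/2}$, and $k(1+k^2)^{-3/2}$ is unimodal. So the minimizer is the larger zero of $\chi'$. As $\rho\downarrow\rho_c$, this zero satisfies $k^2\to(1+\sqrt5)/2$, and hence $y^2\to\sqrt5-2$. This proves (b).

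**Proof of (c).** Here $\|M-I\|_{\rm op}\to0$. We first check that
$$\|M-v_0I\|_F\sim d/\sqrt m.\tag{11}$$
Let $Y_i=X_iX_i^\top-I$, so that $m^2\|M-I\|_F^2=\sum_{i,j}\operatorname{tr}(Y_iY_j)$. The diagonal sum has mean $md(d+1)$ and variance $O(md^4)$. The off-diagonal sum has mean zero and variance $4m(m-1)d(d+1)$. Also,
$$\|M-v_0I\|_F^2=\|M-I\|_F^2-d(v_0-1)^2,$$
and $d(v_0-1)^2$ has mean $2/m$. The Chebyshev and Markov inequalities give (11).

Optimality of $W=M$ would require $\|I-v_0M^{-1}\|_F\le2Rv_0$. This contradicts (11), since $\limsup\rho<1$. So (9) and (10) hold.

By (a), $0\le v-v_0=O(d/m)$. Hence $v\to1$, and the vector of eigenvalues satisfies $\|\lambda-v\mathbf 1\|_2\sim d/\sqrt m$. The first identity in (10) gives
$$\max_j|a_j-1|\le\max_j|\lambda_j-v|/v\to0.$$
Then (9) gives $\|a-\mathbf 1\|_2\sim2R=\rho d/\sqrt m$.

Taking norms in the first identity of (10) yields $1+\tau\sim1/\rho$, so $\tau\sim(1-\rho)/\rho$. The second identity gives
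$$v-v_0\sim\tau\|a-\mathbf 1\|_2^2/d\sim\rho(1-\rho)\,d/m.\qquad∎$$

## Appendix D: Proof of Remark 5

**Two parts.** Let $D$ be an IPM, and let $P$ be a mixture of $P_1$ and $P_2$. Then for every $Q$,
$$D(P_1\|P)+D(P_2\|P)=D(P_1\|P_2)\le D(P_1\|Q)+D(P_2\|Q).$$
So the two parts cannot both prefer $Q$.

**Rank two.** An IPM of rank two is the distance between moment vectors in a normed plane, which need not be Euclidean. Place $P$ at $0$ and $Q$ at $y\neq0$. Let $z$ have minimal norm on a line that is parallel to $y$ and misses the origin. The parts average to $0$, so one of them has the form $x=az+by$ with $b\le0$. The convex function $s\mapsto\|az+sy\|$ is minimized at $0$. Hence $\|x-y\|\ge\|x\|$, and this part does not prefer $Q$.

**Symmetry.** Let $P$ have finite support with at least four points. Take $f(x)=x\log x$ and
$$H=\{h:\log\mathbb E_Pe^h-\mathbb E_Ph\le1\}.$$
This class is convex, contains $0$, and is closed under shifts. By Lagrange duality, an optimal discriminator for $(P_x,P)$ satisfies $e^h\propto1+x+\mu$ for some $\mu\ge0$. With the optimal shift, $f^*(h)=1+tx$, where $t=1/(1+\mu)$. Using the same $h$ against $P_y$ gives
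$$D(P_x\|P_y)\ge D(P_x\|P)-t\langle x,y\rangle.$$
In any splitting of $P$, some part $P_x$ has $\langle x,y\rangle\le0$. So there is no reversal at $P$.

However, $D$ is bounded, because $H$ is bounded modulo constants. This excludes alternative 1. Also $D$ is not identically zero, and it is at most KL, so it vanishes to second order at $P$. This excludes alternative 2. ∎
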